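# Learning Moore Machines from Streams of Traces: Tight Bounds on Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-merging algorithms such as RPNI and MooreMI identify a machine from any training set that contains a characteristic sample, but they keep the whole training set in memory. We ask how much of it can be forgotten. A learner makes $r$ passes over at most $N$ traces, given in worst-case order, of a Moore machine with at most $n$ states. For every fixed $r$ we determine the memory required, up to factors polynomial in $n$ and $\log N$. (1) A learner that succeeds on all standard characteristic samples needs $N/(\log N)^{O(r)}$ bits, already for two inputs, three outputs and $(\log N)^{O(r)}$ states. (2) A learner that defines its own characteristic samples, with polynomially many traces, needs about $N^{1/r}$ bits. Both bounds allow randomness and unlimited time. (3) A deterministic polynomial-time algorithm matches the second bound. Its characteristic samples carry coded tags, and it promises nothing on training sets that lack them.

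## 1 Introduction

Running systems produce logs, and logs can be turned into models. The two often differ enormously in size: a controller with a few hundred states may leave millions of traces. One would like the memory of a learning algorithm to depend on the size of the model and hardly at all on the size of the log.

Giantamidis and Tripakis [1] studied the learning of Moore machines from input-output traces. Their central criterion is the *characteristic sample requirement* (CSR): if the training set covers every transition and separates the states in a prescribed way, the learner must return the right machine. Their algorithm MooreMI meets the CSR. It begins by building a prefix tree of the entire training set, and they name incremental versions as future work.

Only polynomially many traces are needed for a characteristic sample, so almost all of a long log is redundant. The difficulty is to know, when a trace arrives, whether it is one of the redundant ones. We show that a learner cannot know this, even if it reads the log any fixed number of times.

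Our results are as follows. Throughout, the traces arrive in worst-case order, and the learner is given upper bounds $N$ on their number and $n$ on the number of states.

1. Every $r$-pass learner that meets the CSR needs $N^{1-o(1)}$ bits of memory on machines with $N^{o(1)}$ states, as long as $r=o(\log N/\log\log N)$ (Theorem 3). In particular, no incremental version of MooreMI that retains its guarantee can use memory $N^{1-\varepsilon}\,\mathrm{poly}(n)$.
2. Under any other choice of characteristic samples with polynomially many traces, a fixed number $r$ of passes requires $N^{1/r}/\mathrm{polylog}(N)$ bits on machines with $O(\log N)$ states (Theorem 4). Thus no redefinition helps a one-pass learner.
3. The exponent $1/r$ is attained by a deterministic polynomial-time algorithm, *MooreStream*, whose samples carry tags in their input words (Theorem 2). From the second pass on, standard characteristic samples are therefore polynomially more costly than the best ones.
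4. With polynomially many passes, polynomial memory suffices for the CSR (Theorem 1). With polynomial memory, no choice of polynomial samples allows $o(\sqrt{n/\log n})$ passes (Corollary 1).

## 2 Related Work

Characteristic samples originate with Gold [2] and with the RPNI algorithm [3]. Their Moore machine form is from [1]. De la Higuera [4] lets each learner define its own samples, and Goldman and Mathias [5] obtain such samples by recording the run of a query learner. These works measure time and data, but not memory. Finding a smallest machine consistent with arbitrary traces is NP-hard, even for one trace [6]. Our lower bounds are unconditional and concern inputs that MooreMI solves in polynomial time.

Dupont's incremental RPNI [7] retains the examples it has seen. The closest earlier work on forgetting them is by Porat and Feldman [8]. They learn automata in polynomial space when all words are presented in order, and they prove that finite working storage does not suffice for arbitrary presentations. We give quantitative bounds for finite training sets, any number of passes, and randomized learners.

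Memory restrictions have recently been studied for generation and identification from positive data [9, 10], and for probabilistic automata learned from random streams [11]. To our knowledge, no trade-off between passes and memory was known for identification from characteristic samples.

We borrow several tools. Learning from least counterexamples is due to Ibarra and Jiang [12] and to Birkendorf, Böker and Simon [13]. Lemma 1 adapts it to Moore machines. MooreStream uses the counters of Misra and Gries [14]. The lower bounds use pointer chasing [15] and round elimination [16, 17]. Trade-offs of the form $N^{1/r}$ are familiar from selection in streams [18, 19]. The new difficulty in our lower bounds is that every trace, including every decoy, must be a true trace of one small machine that neither of the parties supplying the traces knows.

## 3 Preliminaries

### 3.1 Moore machines and traces

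A *Moore machine* $M=(I,O,Q,q_0,\delta,\lambda)$ has total functions $\delta:Q\times I\to Q$ and $\lambda:Q\to O$. We assume $|I|\ge2$. For $w\in I^*$, let $\delta(w)$ be the state reached from $q_0$, and let $M(w)=\lambda(\delta(w))$. Machines are *equivalent* if they define the same function. The *trace* of $M$ on $w$ consists of $w$ and the outputs on all prefixes of $w$.

Words are ordered by length and then lexicographically. Thus $u<v$ implies $xuy<xvy$. Logarithms are binary.

### 3.2 Pointer chasing

Alice holds $f_A$ and Bob holds $f_B$, both maps from $\{0,1\}^\ell$ to itself. Put $z_1=f_B(0^\ell)$, and $z_{j+1}=f_j(z_j)$, where $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$.

**Fact 1 (Nisan and Wigderson [15]).** *A randomized protocol with at most $k-1$ messages that determines $z_k$ with error at most $1/3$ communicates $\Omega(2^\ell/k^2)-O(k\ell)$ bits.*

## 4 Characteristic samples

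Let $M$ be minimal with at most $n$ states. We use the notation of [1].

- $S_P(M)$ contains the least word reaching each state. It is prefix-closed.
- The *nucleus* is $N_L(M)=\{\epsilon\}\cup S_P(M)\cdot I$.
- For $q\ne q'$, $M_D(q,q')$ is the least word after which $q$ and $q'$ give different outputs. Its length is less than $n$ [20].

The *required words* of $M$ are
$$R(M)=N_L(M)\cup\{v\cdot M_D(\delta(v),q): v\in N_L(M),\ q\ne\delta(v)\}.$$
There are at most $n(n|I|+1)$ of them, each of length at most $2n$.

**Definition 1.** A set of traces of $M$ is a *standard characteristic sample* if every word of $R(M)$ is a prefix of one of its input words.

Since $S_P(M)\subseteq N_L(M)$, this is equivalent to Definition 1 of [1].

## 5 Learning Moore machines from streams of traces

### 5.1 Problem definition

The learner is given $I,O,n,N$. A *stream* is a list of at most $N$ traces of an unknown minimal machine $M$ with at most $n$ states. The order is arbitrary and repetitions are allowed. The learner reads the list $r$ times in the same order and then outputs a machine. Its *memory* is the largest number of bits that it carries from one trace to the next. It *succeeds* on a stream if its output is equivalent to $M$ with probability at least $2/3$.

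We consider two requirements.

- The learner *meets the CSR* if it succeeds on every stream that is a standard characteristic sample.
- The learner *has polynomial samples* if there are a nondecreasing polynomial $\tau$ and, for each $M$, a set $T(M)$ of at most $\tau(|Q|)$ traces, such that it succeeds on every stream containing $T(M)$.

The first requirement implies the second. Nothing is demanded on other streams, not even consistency. Running MooreMI on the stored prefixes of length at most $2n$ meets the CSR in one pass with memory $N\,\mathrm{poly}(n)$.

### 5.2 Algorithms

Both algorithms use a procedure $\mathrm{Update}(H,x,o)$, where $H$ is a machine, $x$ a word and $o$ an output. Let $g$ be the function of $H$, changed so that $g(x)=o$. Start with $U=\{\epsilon\}$, and repeatedly take the least unprocessed word $v\in UI\setminus U$.

- If some $u\in U$ satisfies $g(vw)=g(uw)$ for all $w$ with $vw\le x$, redirect $v$ to the least such $u$.
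- Otherwise add $v$ to $U$.

The resulting machine has states $U$ and outputs $g(u)$. Letter $a$ leads from $u$ to $ua$, or to the word to which $ua$ was redirected.

The function $g$ has a machine with at most $|x|+1$ more states than $H$, and the words of $U$ reach distinct states of it. Each test is a breadth-first search for the least $w$ with $g(vw)\ne g(uw)$. So Update takes polynomial time.

Let $H_0$ be the one-state machine with output $M(\epsilon)$, which every trace reveals.

**The LCE algorithm.** Start with $H=H_0$. In each pass, find the least prefix $x$ of an input word whose recorded output $o$ differs from $H(x)$, and replace $H$ by $\mathrm{Update}(H,x,o)$. If there is no such prefix, return $H$.

**The MooreStream algorithm.** This algorithm performs many steps of LCE in one pass. Put $K=|I|n^2$. A *history* is a sequence of at most $K$ pairs $(x,o)$ with $|x|\le2n$. Applying its updates to $H_0$ gives a machine $H_\nu$ for each history $\nu$. Histories form a tree, and the children $\nu\cdot(x,o)$ of $\nu$ are ordered by $x$.

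Fix an efficiently computable and decodable encoding $\mathrm{tag}$ of histories as input words, such that no tag is a suffix of another. A trace *announces* the history $c=\nu\cdot(x,o)$ if its input word is $x\cdot\mathrm{tag}(c)$, its output after $x$ is $o$, and $H_\nu(x)\ne o$. A trace announces at most one history.

A *table* has at most $\kappa=\lceil K^2N^{1/r}\rceil$ entries, indexed by histories. An entry holds a counter, a stream position `birth`, and a child `best`, initially undefined. *Feeding* a history $\mu$ at position $p$ works as in [14].

- If $\mu$ is present, increment its counter.
- If it is absent and there is room, insert it with counter 1 and birth $p$.
- Otherwise decrement all counters and delete the entries that reach zero.

```
nu := empty history;  old := empty table
for pass = 1, ..., r:
  new := empty table
  for each position p of the stream:
    while nu is in old and old[nu].birth <= p:
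      if old[nu].best is undefined: return H_nu
      nu := old[nu].best
    if trace p announces a history c:
      if nu is a proper prefix of c:          # the trace is "active"
        if pass = r: store c
        else: feed every proper prefix of c to new
      for the entries of old and new indexed by the parent of c:
        best := min(best, c)                  # c if best is undefined
  old := new
while a child of nu is stored: nu := least stored child of nu
return H_nu
```

An entry is used as soon as it has seen the whole stream once, cyclically. The algorithm does not wait for the end of the pass.

### 5.3 Properties of the algorithms

Let $x_i$ be the least word of $I^*$ on which $H_{i-1}$ and $M$ differ, and put $H_i=\mathrm{Update}(H_{i-1},x_i,M(x_i))$.

**Lemma 1.** *Every $x_i$ lies in $R(M)$, and $H_J$ is equivalent to $M$ for some $J\le K$.*

*Proof.* Consider a call of Update in which $g$ agrees with $M$ on all words $\le x$. Words are processed in increasing order, so each redirection goes to a smaller word.

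If a word $y$ leads to the state $u$ of the new machine, then
$$u\le y,\qquad g(yw)=g(uw)\ \text{ whenever } yw\le x. \tag{1}$$
This is clear for $y\in U$. Otherwise, replace the shortest prefix of $y$ outside $U$ by its redirection and use induction on $y$. By (1), the new machine agrees with $M$ on all words $\le x$. These include the words of $U$.

Next, $U\subseteq S_P(M)$. Suppose that $v\in U$ and that $y<v$ reaches the same state of $M$. Take $u$ as in (1). For $vw\le x$ we have $g(vw)=g(yw)=g(uw)$. Since $u<v$, the word $v$ would have been redirected, a contradiction.

By induction these conclusions apply to every $H_i$ with $i\ge1$, and $x_1<x_2<\cdots$. For $H_0$ take $U=\{\epsilon\}$.

Now let $U$ belong to $H_{i-1}$. Write $x_i=vw$, where $v$ is the shortest prefix outside $U$, and let $u<v$ be its redirection. Then $v\in N_L(M)$. The machine $H_{i-1}$ gives equal outputs on $uw'$ and $vw'$ for every $w'$, and it is correct below $x_i$. Hence $M(uw')=M(vw')$ for $w'<w$, while $M(uw)\ne M(vw)$. So $w=M_D(\delta(v),\delta(u))$. There are at most $K$ such words $vw$. ∎

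**Theorem 1 (Many passes).** *LCE meets the CSR in polynomial time, with at most $|I|n^2+1$ passes and memory $\mathrm{poly}(n,|I|,\log|O|)$.*

*Proof.* By Lemma 1, pass $i$ finds $x_i$, and every hypothesis has at most $n$ states. ∎

**Theorem 2 (Few passes).** *For every $r\ge1$, MooreStream is a deterministic polynomial-time $r$-pass learner with polynomial samples and memory*
$$N^{1/r}\cdot\mathrm{poly}(n,|I|,\log|O|,\log N),$$
*apart from the pass counter. Its samples are computable from $M$ in polynomial time.*

*Proof.* Let $\nu_i=(x_1,M(x_1))\cdots(x_i,M(x_i))$. Let $T(M)$ consist of the traces on $\epsilon$ and on $x_i\cdot\mathrm{tag}(\nu_i)$ for $1\le i\le J$. Every announced child of $\nu_i$ ends in a true counterexample to $H_i$. So in a stream containing $T(M)$, the least announced child of $\nu_i$ is $\nu_{i+1}$, and $\nu_J$ has no announced child.

*Correctness.* When an entry of `old` is used at position $p$, it has seen all positions from its birth onward in the previous pass, and all positions before $p$ in the present pass. Its field `best` is therefore the least announced child in the whole stream. Hence `nu` moves along $\nu_0,\nu_1,\dots$, and an early return happens only at $\nu_J$.

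Since `nu` only descends, every announced proper descendant of its value at the end of the last pass has been stored. The final loop thus reaches $\nu_J$.

*Memory.* Let $A_i$ be the number of active traces in pass $i$, so that $A_1\le N$. For $i<r$, let $\Delta_i$ be the number of times that all counters are decremented in pass $i$. Each such step cancels $\kappa+1$ feeds, so
$$\Delta_i\le KA_i/(\kappa+1).$$
The counter of a history, read as zero when it is absent, is always at least its number of feeds minus $\Delta_i$.

Let $\mu$ be a value of `nu` during pass $i+1$. Every trace announcing a proper descendant of $\mu$ was active in pass $i$ and fed $\mu$. Suppose there are more than $\Delta_i$ such traces, and let $p$ be the position of number $\Delta_i+1$. From then on, $\mu$ stayed in the table, so its birth is at most $p$. In pass $i+1$, the algorithm therefore leaves $\mu$ before processing any trace at a position $\ge p$.

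In either case at most $\Delta_i$ traces are active while `nu` equals $\mu$. At most $K$ values of `nu` have proper descendants. Consequently
$$A_{i+1}\le K\Delta_i\le A_i/N^{1/r},$$
and $A_r\le N^{1/r}$. The algorithm holds two tables and at most $A_r$ stored histories. ∎

## 6 Lower bounds

### 6.1 Standard characteristic samples

We reduce from pointer chasing. The target $M_z$ will encode the path $z=(z_1,\dots,z_k)$. The owner of $f_j$ does not know $z_j$, and so supplies a piece of a characteristic sample for every possible value. The machine is designed so that the pieces for the wrong values are also true traces.

Fix $k,\ell\ge2$ and $z_1,\dots,z_k\in\{0,1\}^\ell$. Put $z_0=\epsilon$ and $L=\ell+1$.

A *test* is a triple $t=(j,p,b)$ with $1\le j\le k$, $1\le p\le\ell$ and $b\in\{0,1\}$. Its *level* is $j$ and its *position* is $(j,p)$. It *agrees with $z$* if $b=z_{j,p}$, the $p$-th bit of $z_j$. Order tests and positions lexicographically. The *delay* of the $i$-th test is $D(t)=2i$.

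**Places.** A state of $M_z$ consists of a visible *place* and possibly some hidden data. The places are:

- entry places $E_0,\dots,E_{(k-1)L}$, of which $E_0$ is initial;
- a bit place $[j,p,b]$ for each triple as above;
- a test place $\langle t\rangle$ for each test;
- countdown places $C_0,\dots,C_{4k\ell-1}$, and a sink.

The input letters include $e$, the two bits, the *jumps* $s_{p,b}$, and the tests. They act on places as follows.

| Letter | Moves |
|---|---|
| $e$ | $E_i\to E_{i+1}$; $\ \langle t\rangle\to C_{D(t)-1}$; $\ C_i\to C_{i-1}$ |
| bit $b$ | $E_{jL}\to[j,1,b]$ for $j\ge1$; $\ [j,p-1,\cdot]\to[j,p,b]$ |
| jump $s_{p,b}$ | $E_0\to[1,p,b]$; $\ [j-1,\ell,\cdot]\to[j,p,b]$ |
| test $t$ | any bit place or test place $\to\langle t\rangle$ |

**Hidden data.** At entry, bit and test places the machine holds a set $m$ of tests, its *mark*. The mark is initially empty and changes by these rules.

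- A bit $b$ entering $[j,p,b]$ sets $m=\{(j,p,z_{j,p})\}$ if $m$ is empty and $b\ne z_{j,p}$.
- A jump entering $[j,p,b]$ sets $m=\{(j,p,z_{j,p})\}$ if $m$ is empty. Otherwise it adds both $(j,p,0)$ and $(j,p,1)$.
- A test $t\notin m$ empties $m$.

On entering the countdown, the mark is replaced by a *verdict*, which is 1 if the mark is nonempty and 0 otherwise. The output of a state is its place, together with the verdict if the place is $C_0$.

Call the sink, the countdown states, and the test states with empty mark *terminal*. Transitions from them stay among them and do not depend on $z$. For each terminal state, add a *shortcut* letter leading to it from $E_0$. All moves not yet specified go to the sink. Order the letters in any fixed way, and keep only the reachable states.

The alphabets have size $O(k\ell)$, and there are at most $n_0=O(k\ell(\ell+1)^k)$ states. The sequence of places visited by a word does not depend on $z$, so the traces of two such machines can differ only in the verdict. The rules also give:

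- **(P1)** The least element of a nonempty mark agrees with $z$. All other elements have higher levels.
- **(P2)** At $[j,p,b]$, all elements of the mark have positions at most $(j,p)$. Elements inserted later have larger positions.
- **(P3)** A nonempty mark at $\langle t\rangle$ contains $t$. After a test, nothing more is inserted.

For $0\le j<k$, the *$j$-th address* is $\alpha_j=e^{jL}z_j$. The run on a word that begins with $\alpha_j$ and a jump depends only on $z_j$ and $z_{j+1}$.

For $t=(j+1,p,1)$, the verdict on $\alpha_j\,s_{p,0}\,t\,e^{D(t)}$ is $z_{j+1,p}$. So any machine equivalent to $M_z$ determines $z$.

**Lemma 2 (Distinguishing suffixes).** *Consider two states with the same place and distinct marks $m,m'$. Let $t=\min(m\cup m')$, and let $w$ be their least distinguishing word.*

*(a) If $t$ belongs to only one mark, then $w=e^{D(t)}$ when the place is $\langle t\rangle$, and $w=t\,e^{D(t)}$ otherwise.*

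*(b) If $t$ belongs to both, then every test in $w$ other than $t$ has a higher level than $t$.*

*Moreover, $M_z$ is minimal, and all its words $M_D$ have the form $ye^i$ with $|y|\le2$ and $i\le4k\ell$.*

*Proof.* A least distinguishing word ends at $C_0$, with verdict 1 on one side. So it is $ye^{D(t')}$, where $y$ leads to $\langle t'\rangle$ and $t'$ is then in one of the two marks. By (P2) and (P3), $t'\ge t$.

In case (a), the stated word distinguishes the states. It is the only shortest choice with $t'=t$, and $t'>t$ gives length at least $D(t)+2$.

In case (b), take $t''$ in exactly one mark. The word $t''t\,e^{D(t)}$ distinguishes the states, so $|y|\le2$. By (P1), a test other than $t$ whose level is at most that of $t$ is in neither mark, and it cannot be inserted later. Reading it would merge the two runs.

Finally, states with different places are distinguished by $\epsilon$, and the two states at $C_i$ by $e^i$. ∎

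**Lemma 3 (Shortest prefixes).** *Every word of $S_P(M_z)$ has one of these forms:*

*(i) one letter leading to a terminal state;*

*(ii) a prefix of an address $\alpha_j$;*

*(iii) a word $\alpha_jy$ that ends with a nonempty mark, where $y$ begins with a jump.*

*Proof.* Terminal states have shortcuts. Entry states, and bit states with empty mark, are reached only by prefixes of addresses. For any other state, consider the letter of its shortest prefix that first makes the mark nonempty. If this is a jump, we have form (iii). If it is a bit entering $[j,p,b]$, then $jL+p$ letters have been read. But $\alpha_{j-1}s_{p,b}$ reaches the same state with at most $jL$ letters, a contradiction. ∎

We divide $R(M_z)$ into *parts* $0,\dots,k-1$. Each nonempty required word is $uaw$, where $u\in S_P(M_z)$, $a$ is a letter, and $w$ is empty or is the least word distinguishing $\delta(ua)$ from some other state. Choose one such decomposition. If $u$ has form (ii) or (iii), put the word in part $j$, taking the least possible $j$ in form (ii). Put the remaining words in part 0.

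**Lemma 4 (Decoys are true traces).** *Let $z,\tilde z$ be two sequences such that $\tilde z_j\ne z_j$ or $\tilde z_{j+1}=z_{j+1}$. Then $M_z$ and $M_{\tilde z}$ have the same trace on every word in part $j$ of $R(M_z)$.*

*Proof.* Let the word be $vw$, with $v=ua$ as above. Addresses and agreement refer to $z$. We need only compare verdicts. There is nothing to prove if $v$ leads both machines to the same terminal state, or if $vw$ does not reach $C_0$. This covers form (i), shortcuts, and words $v$ ending at an entry place or the sink. Two cases remain.

*Case 1: $j\ge1$, $u$ is $e^{jL}$ followed by a prefix of $z_j$, and $a$ is a bit or a test.*

Suppose first that $a$ is a test or the next bit of $z_j$. After $v$, the mark in $M_z$ is empty. The mark in $M_{\tilde z}$ is empty or consists of one test that disagrees with $z$. By Lemma 2(a) and (P1), the last test in $vw$ agrees with $z$. Both verdicts are 0.

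Suppose next that $a$ is the wrong bit at position $(j,p)$. The mark in $M_z$ becomes $\{(j,p,z_{j,p})\}$. Every other state of $M_z$ at this place has a nonempty mark. By (P1) and (P2), the least element $t$ of that mark has a position before $(j,p)$ and agrees with $z$. Thus $w=t\,e^{D(t)}$, and the verdict in $M_z$ is 0. The mark in $M_{\tilde z}$ can contain only a test at position $(j,p)$ or a test that disagrees with $z$. Its verdict is also 0.

*Case 2: $v$ begins with $\alpha_j$ and a jump $s_{p,b}$.*

If $\tilde z_j=z_j$, then $\tilde z_{j+1}=z_{j+1}$ and the runs coincide. So assume $\tilde z_j\ne z_j$. After the jump, the marks in $M_z$ and $M_{\tilde z}$ are
$$m=\{(j+1,p,z_{j+1,p})\},\qquad \tilde m=m\cup X.$$
Here $X$ consists of two tests that disagree with $z$, one of level $j$ and one of level $j+1$.

The relation $\tilde m=m\cup X$ with $m\ne\emptyset$ is preserved by every letter outside $X$, unless that letter takes both machines to the same terminal state. A letter of $X$ would empty $m$, so by Lemma 3 none occurs in $u$. There are two possibilities for $a$.

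- *The letter $a$ is not in $X$.* We may assume that the relation holds after $v$. In case (a) of Lemma 2, any test in $w$ agrees with $z$. In case (b), every test in $w$ is $\min m$ or has level above $j+1$. Either way $w$ avoids $X$, so the verdicts are equal.
- *The letter $a$ is in $X$.* Then $M_z$ is at $\langle a\rangle$ with empty mark, and its verdict is 0. Any other state of $M_z$ at $\langle a\rangle$ has $a$ in its mark. The least element $t$ of that mark agrees with $z$, so $t\ne a$. By (P1), $t$ has level at most $j$. Lemma 2(a) gives $w=t\,e^{D(t)}$. The only element of $\tilde m$ of level at most $j$ disagrees with $z$, so the verdict in $M_{\tilde z}$ is 0 too. ∎

Let $S_j(y,y')$ be the set of all traces of $M_z$ on part $j$ of $R(M_z)$, taken over all $z$ with $z_j=y$ and $z_{j+1}=y'$.

**Lemma 5.** $|S_j(y,y')|\le n_0(k\ell)^{O(1)}$.

*Proof.* By Lemma 4, the input word $uaw$ determines the trace. There are $O(k\ell)$ choices for $u$ of forms (i) and (ii). In form (iii), $u$ is the least word reaching its state among those that begin with $\alpha_j$ and a jump. Runs on such words depend only on $y$ and $y'$, so this gives at most $n_0$ choices in total. There are $O(k\ell)$ choices for $a$, and by Lemma 2 there are $O((k\ell)^3)$ choices for $w$. ∎

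It remains to shrink the alphabets.

**Lemma 6.** *Let $M$ be minimal, with $2\le|I|,|O|\le A$. There is a machine $M'$ with two inputs, three outputs and $O(A|Q|)$ states whose function determines that of $M$. Without knowing $M$, one can replace each trace of $M$ by $O(A^3)$ traces of $M'$, so that the traces on $R(M)$ become a standard characteristic sample of $M'$.*

*Proof.* First add absorbing states *yes* and *no*, and a query letter for each $o\in O$. From an old state $q$, this letter leads to *yes* if $\lambda(q)=o$ and to *no* otherwise. Duplicate query letters until the number of inputs is a power of two, $2^h=O(A)$. Let *yes* output 1 and all other states output 0. Call this machine $M_1$.

The old states keep their shortest prefixes, and the new ones are reached by one query. The least word distinguishing old states $q,q'$ is $M_D(q,q')$ followed by a query. Every other pair is distinguished by $\epsilon$ or by one query. So each word of $R(M_1)$ is a word $x\in R(M)$, possibly followed by a query and at most two further letters. The trace of $M$ on any word $x$ determines the traces of $M_1$ on these $O(A^3)$ words.

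Next encode letters by $h$-bit blocks, preserving their order. Let $M'$ be the minimal machine that outputs $M_1(x)$ on the code of $x$, and outputs $*$ inside a block. The prefixes of a shortest prefix are shortest prefixes. Hence every nonempty nucleus word $v$ of $M'$ is the code of some $u\in S_P(M_1)$ followed by between 1 and $h$ bits.

Compare $\delta(v)$ with another state. If their offsets within a block differ, they are distinguished no later than the end of the block of $v$. If the offsets are equal, the least distinguishing word completes that block to some letter $a$. It then continues with the code of the least word distinguishing, in $M_1$, the state of $ua$ from some other state. So every word of $R(M')$ is a prefix of the code of a word of $R(M_1)$. ∎

**Theorem 3 (The CSR forces nearly linear memory).** *Let $|I|=2$, $|O|=3$ and $1\le r=o(\log N/\log\log N)$. For all sufficiently large $N$ there is $n=(\log N)^{O(r)}$ such that every $r$-pass learner meeting the CSR for the bounds $n,N$ uses at least $N/(\log N)^{O(r)}$ bits of memory.*

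*Proof.* Put $k=2r+1$ and $\ell=\lfloor\log N-cr\log\log N\rfloor$, for a sufficiently large absolute constant $c$. Take a pointer-chasing instance with path $z$.

Bob, who knows $z_1$, supplies $S_0(\epsilon,z_1)$. For $1\le j<k$, the owner of $f_j$ supplies $S_j(y,f_j(y))$ for every $y\in\{0,1\}^\ell$. In each case either $y\ne z_j$ or $f_j(y)=z_{j+1}$. By Lemma 4, with the true path as $\tilde z$, all supplied traces are traces of $M_z$. The choices $y=z_j$ cover all of $R(M_z)$.

Both players apply Lemma 6. The target now has $(\log N)^{O(r)}$ states. By Lemma 5, the number of traces is at most $2^\ell(\ell+1)^k(k\ell)^{O(1)}\le N$.

List Alice's traces before Bob's. The players simulate a learner with $s$ bits of memory by exchanging its memory $2r-1$ times. Bob extracts $z_k$ from the output and announces it. This takes $k-1$ messages, so Fact 1 gives
$$(2r-1)s+\ell\ \ge\ \Omega(2^\ell/k^2)-O(k\ell).$$
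The bound follows from the choice of $\ell$. ∎

### 6.2 Arbitrary polynomial samples

We now know nothing about $T(M)$ except its number of traces. It may even spell out a description of $M$. We use a game on a tree of depth $d=2r$.

Nodes at depth $d-1$ have two children, and all other inner nodes have $B\ge2$ children. Each inner node points to a uniformly random child, independently. The pointers from depth $i-1$ to depth $i$ form *level* $i$. Bob holds the odd levels and Alice the even ones. Following the pointers from the root leads to the *true leaf*.

**Lemma 7 (Round elimination; cf. [16, 17]).** *Suppose the players alternate $d-1$ messages of $s$ bits, with Alice first. Then Bob names the last pointer on the path to the true leaf with probability at most $\frac12+(d-1)\sqrt{s/B}$.*

*Proof.* Fix the protocol's randomness. The first speaker does not hold the root pointer, and that speaker's input consists of independent parts $X_1,\dots,X_B$, one for each subtree. If $W$ is the first message, the mutual informations satisfy $\sum_j\mathrm I(X_j;W)\le s$.

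For each $j$, we obtain a protocol for subtree $j$ with one message fewer. The players publicly sample $W$. The first speaker samples the other $X_i$ conditionally on $X_j$ and $W$, arbitrarily if this event has probability zero. The other player sets the root pointer to $j$ and samples his or her pointers in the other subtrees.

By Pinsker's inequality, the resulting distribution is within $\sqrt{\mathrm I(X_j;W)}$ in total variation of the original one conditioned on root pointer $j$. Averaging over $j$, some $j$ loses at most $\sqrt{s/B}$ in success probability.

In the new game, the first speaker again does not hold the root pointer. After $d-1$ such steps, Bob must guess Alice's random bit without communication. ∎

**Theorem 4 (The exponent $1/r$ is optimal).** *Let $|I|=|O|=2$, and consider an $r$-pass learner with polynomial samples of at most $\tau(n)\ge1$ traces. Put*
$$n=24r\lceil\log N\rceil+2,\qquad B=\Big\lfloor\big(N/(2\tau(n))\big)^{1/r}\Big\rfloor .$$
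*If $B\ge2$, the learner uses at least $B/(144r^2)$ bits of memory for the bounds $n,N$.*

*Proof.* Let $\ell=4\lceil\log N\rceil$. View words of length $d\ell$ as sequences of $d$ blocks of $\ell$ bits. For such a word $z$, let $G_z$ be the minimal machine that outputs 1 on $x$ exactly when $|x|=d\ell$, $x\ne z$, and the first block in which $x$ differs from $z$ has even index. Three states per position and a sink suffice, so $G_z$ has at most $3d\ell+2=n$ states. Different words $z$ give different functions. Indeed, if $z$ and $z'$ first differ in block $i$, a word that follows $z$ for exactly $i$ blocks separates them.

Label each edge of the tree with a random block, so that each leaf spells a word $z$. We want two properties for every leaf $z$.

1. No edge on its path has the same label as a sibling edge.
2. No input word in $T(G_z)$ first leaves $z$ with a block that labels a sibling edge at that point.

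The labels on the path determine $T(G_z)$, and the sibling labels are independent of them. So the probability of a failure at some leaf is at most $B^d(d+\tau(n))B2^{-\ell}$. This is less than 1, because $B^{d+1}<N^3$ and $d+\tau(n)\le2^{r+1}\tau(n)\le N$. Fix a labelling with both properties.

A leaf is *possible* for a player if its path follows all of that player's pointers. Each player has at most $B^r$ possible leaves. For each leaf $z'$ possible for her, Alice supplies the traces of $T(G_{z'})$ whose outputs are all 0. For each leaf $z'$ possible for him, Bob supplies the traces of $T(G_{z'})$ that contain an output 1. There are at most $2\tau(n)B^r\le N$ traces. The true leaf $z$ is possible for both, so the stream contains $T(G_z)$.

We check that all supplied traces are traces of $G_z$. Take one from $T(G_{z'})$ with $z'\ne z$. Only its input prefix $x$ of length $d\ell$ matters, if it has one. Let $i$ be the first block where $z'$ and $z$ differ. Then $i$ is odd if Alice supplied the trace, and even if Bob did. Let $h$ be the first block where $x$ and $z'$ differ, with $h=\infty$ if there is none.

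- If $h<i$, then $x$ also first leaves $z$ in block $h$, so $G_z(x)=G_{z'}(x)$.
- If $h=i$, the same holds by property 2.
- If $h>i$, then $x$ first leaves $z$ in block $i$. So $G_z(x)$ is 0 for Alice's traces and 1 for Bob's, as recorded.

List Alice's traces first. Simulating the learner takes $d-1$ messages and tells Bob the true leaf with probability at least $2/3$. Lemma 7 gives $2r\sqrt{s/B}\ge1/6$. ∎

**Corollary 1.** *Over binary alphabets, no learner with polynomial samples and memory $\mathrm{poly}(n,\log N)$ works in $o(\sqrt{n/\log n})$ passes.*

*Proof.* Apply Theorem 4 with $N=r^{cr}$, where $c$ is a constant and $r\to\infty$. Then $n=\Theta(r^2\log r)$, so such a learner eventually makes at most $r$ passes. We have $B=\Theta(r^c)$, and for large enough $c$ the lower bound exceeds the learner's memory. ∎

## 7 Conclusion & Future Work

For every fixed number $r$ of passes, the memory needed to identify a Moore machine from $N$ traces in worst-case order has exponent $1$ under the CSR, and exponent $1/r$ under the best choice of polynomial samples. The cost of storing the training set in MooreMI is thus forced by its guarantee.

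Four questions remain:

1. Can the exponent $1/r$ be attained by samples that carry no coded tags?
2. How many passes does polynomial memory require? For fixed alphabets, the answer lies between about $\sqrt{n/\log n}$ and $n^2$.
3. What changes when the traces arrive in random order?
4. What changes for strongly connected targets? Our hard machines all have sinks.
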